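\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\renewcommand{\d}{\,\mathrm{d}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclarePairedDelimiter{\ang}{\langle}{\rangle}

\title{Existence of asymptotically efficient scoring rules\\ for unnormalized exponential families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nagai and Yano attach a proper scoring rule to a linear operator $\L$ and a concave function $h$, and test its efficiency through a Poisson equation that depends on $h$.
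We ask whether any $h$ passes this test on an open set of parameters of an exponential family.
For local operators, efficiency forces the mean map to be rational in directions that depend only on $\L$ and the sufficient statistic.
With the flip operator, the Boltzmann machine admits an efficient $h$ if and only if it has at most three units.
With the gradient, an analytic family on an interval with at least two parameters admits one if and only if it is a transformed normal family.
For natural exponential families we solve the efficiency equation: an efficient $h$ exists if and only if one of an explicit class of matrix functions has a regular positive semidefinite unbiased estimator.
For infinitely divisible families in any dimension, this yields a rule that reproduces the log-likelihood.
\end{abstract}

\section{Introduction}

Let observations be drawn from an exponential family
\begin{equation}\label{eq:model}
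p_\theta(x)=\frac{q(x)\,e^{\ang{\theta,t(x)}}}{Z(\theta)},\qquad x\in\X,\quad \theta\in\Theta\subset\R^d .
\end{equation}
For Boltzmann machines, Fisher--Bingham distributions and polynomial energies, $Z(\theta)$ is hard to evaluate.
Pseudolikelihood \citep{Besag1975}, score matching \citep{Hyvarinen2005} and ratio matching \citep{Hyvarinen2007} avoid it, usually at a cost in variance.

Recently, \citet{NYb} placed these methods in one class of proper scoring rules, indexed by a linear operator $\L$ and a concave function $h$.
Their Theorem~3 says that a rule of this class is efficient exactly when its Stein scores and the Fisher scores have the same span.
The Stein scores solve a Poisson equation whose coefficients depend on $h$.
The theorem therefore examines one $h$ at a time, and leaves open whether a better $h$ would remove the loss of efficiency.

In this paper, we eliminate $h$ from the criterion for the models \eqref{eq:model}.
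We prove a necessary condition that holds for all $h$ at once and on arbitrarily small parameter sets (Theorem~\ref{thm:rational}).
The method gives complete classifications on an interval and for Boltzmann machines (Theorems~\ref{thm:line} and~\ref{thm:boltzmann}).
For the gradient operator and $t(x)=x$, where that condition is void, we determine all efficient $h$ (Theorem~\ref{thm:criterion}).
We then construct one for every infinitely divisible family on a convex domain (Theorem~\ref{thm:levy}), and show that efficiency on all submodels forces the complex zeros of $Z$ to lie on hyperplanes (Theorem~\ref{thm:zeros}).

\subsection{Related work}

\paragraph{Scoring rules}
Proper local scoring rules were characterized by \citet{Parry2012}, \citet{Dawid2012} and \citet{Ehm2012}.
The closest work to ours is \citet{NYb}, which extends the score matching criterion of \citet{NYa}.
It finds efficient rules for log-concave location models, for one-parameter gamma and Poisson models, and for Boltzmann machines with at most three units.
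Earlier sufficient conditions are due to \citet{Mardia2009} for composite likelihoods in closed exponential families, and to \citet{Forbes2015} for score matching in Gaussian models given by Jordan algebras.
\citet{Marlin2011} and \citet{Koehler2023} study the variance of particular rules.
\citet{Uehara2020} reach efficiency with the help of a nonparametric density estimator; their method lies outside the class considered here.

\paragraph{Stein's method}
Our constructions produce Stein kernels.
The one-dimensional kernel is classical \citep{Stein1986}, as is the use of conditioning to obtain kernels of independent sums \citep[e.g.,][]{Ledoux2015}.
\citet{Ebner2025} obtain efficient univariate estimators by optimizing the test functions of a Stein operator.
Covariance and Stein identities based on the L\'evy measure appear in \citet{Houdre1998} and \citet{Arras2019}.
\citet{Fathi2019} constructs positive definite kernels of a single multivariate distribution from moment maps.
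A scoring rule needs more: the kernels of the different $p_\theta$ must fit together into a Hessian in $\theta$.

\subsection{Organization}
Section~\ref{sec:prelim} fixes the setting.
Section~\ref{sec:main} states the general results, and Section~\ref{sec:examples} applies them.
The appendices contain the regularity conditions and the remaining proofs.

\section{Preliminaries}\label{sec:prelim}

This section recalls the scoring rules of \citet{NYb} and puts efficient rules in a normal form.

\subsection{Notation}
In \eqref{eq:model}, $q>0$, the law of $t$ is not concentrated on an affine hyperplane, and $\Theta$ is any nonempty open convex set on which $Z$ is finite.
The mean map is $\mu\coloneqq\nabla\log Z$ and the Fisher information is $I\coloneqq\nabla^2\log Z$.
The inner product $\ang{\cdot,\cdot}$ is extended bilinearly to $\CC^d$.
Smooth means $C^\infty$.

\subsection{Scoring rules}
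Let $\L$ map real functions on $\X$ linearly to vector-valued functions, let $\L^\ast$ be its adjoint, and put $y_\theta\coloneqq\L p_\theta/p_\theta$.
Let $h(x,\cdot)$ be smooth and concave on an open convex set containing $\{y_\theta(x)\mid\theta\in\Theta\}$.
We allow this set to depend on $x$.
The rule of $h$ is
\begin{equation}\label{eq:S}
S(x,\theta)\coloneqq h(x,y_\theta(x))+\L^\ast[h_y(\,\cdot\,,y_\theta)](x)-\ang{h_y(x,y_\theta(x)),y_\theta(x)} .
\end{equation}
Its estimating function is $U_\theta\coloneqq\nabla_\theta S(\,\cdot\,,\theta)$.
\citet{NYb} show that $S$ is proper and that $U_\theta=\A_\theta\nabla_\theta\log p_\theta$ for a Stein operator $\A_\theta$.
Their Stein scores are the centered solutions of $\A_\theta\psi_\theta=-\nabla_\theta\log p_\theta$.

\subsection{Asymptotic efficiency}

\begin{definition}
The rule $S$ is \emph{efficient} if, for every $\theta\in\Theta$, $U_\theta$ is centered and square integrable under $p_\theta$, the matrix $G\coloneqq-\E_\theta[U_\theta(t-\mu(\theta))^\top]$ is nonsingular, and
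\[
G^{-1}\E_\theta[U_\theta U_\theta^\top]G^{-\top}=I(\theta)^{-1}.
\]
It is \emph{hereditarily efficient} if it is also efficient on the submodel given by each line segment in $\Theta$.
\end{definition}

Under conditions R1--R5 of \citet{NYb}, the two sides of this equation are the asymptotic variances of the minimum score estimator and of the MLE.

\begin{lemma}\label{lem:normal}
The rule $S$ is efficient if and only if, for $x$ outside a null set,
\begin{equation}\label{eq:normal}
S(x,\theta)=c(x)+b(\theta)-\ang{a(\theta),t(x)},\qquad \nabla b=(a')^\top\mu,
\end{equation}
where $a$ and $b$ are smooth and the Jacobian $a'$ is nonsingular.
If $d\ge2$, it is hereditarily efficient if and only if $S(x,\theta)+\lambda\log p_\theta(x)$ is free of $\theta$ for some constant $\lambda\neq0$.
\end{lemma}

\begin{proof}
As in \citet{Godambe1960}, expanding the right-hand side gives
\[
G^{-1}\E_\theta[U_\theta U_\theta^\top]G^{-\top}-I^{-1}=\Var_\theta\big[G^{-1}U_\theta+I^{-1}(t-\mu)\big].
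\]
So efficiency is equivalent to $U_\theta=-\Lambda(\theta)(t-\mu(\theta))$ a.e., with $\Lambda(\theta)$ nonsingular.
This relation follows from \eqref{eq:normal}.

Conversely, assume it, and discard one null set so that it holds for all rational $\theta$.
Choose remaining points $x_0,\dots,x_d$ with the $t(x_i)$ affinely independent, and let $\beta_i(x)$ be the barycentric coordinates of $t(x)$.
Then $U_\theta(x)=\sum_i\beta_i(x)U_\theta(x_i)$ for rational $\theta$, and by continuity for all $\theta$.
Integration gives the first equation in \eqref{eq:normal}.
Comparing gradients gives $\Lambda=(a')^\top$ and the second equation.

Efficiency on a segment with direction $v$ means that $v$ is an eigenvector of $a'$ along it.
Hence hereditary efficiency means that $a'$ is $\lambda(\theta)$ times the identity.
Then $a_j$ depends only on $\theta_j$, and so does $\lambda=\partial_ja_j$, for every $j$.
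If $d\geq2$, $\lambda$ is therefore constant, and $\nabla b=\lambda\nabla\log Z$.
\end{proof}

For an efficient rule, $\Lambda^{-1}(t-\mu)$ is a vector of Stein scores.
We will not need to assume that Stein scores exist, nor the kernel condition of \citet{NYb}.

\section{Main results}\label{sec:main}

We first give an obstruction for general local operators, and then solve the efficiency equation for natural exponential families.

\subsection{Efficiency forces a rational mean map}

We consider two types of operators.
For each, we define a set $C_x\subset\CC^d$ that records the parameter directions that $\L$ detects near $x$.

\begin{itemize}
\item[(D)] $\X$ is a smooth manifold without boundary, and $q$, $t$ and $h$ are smooth.
$\L$ is a differential operator of order $r$ with smooth coefficients, and $\L^\ast$ is its formal adjoint.
Let $C_x$ be the complex span of the derivatives $\partial^\alpha t(x)$ with $1\le|\alpha|\le r$.
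\item[(F)] $\X$ is finite, and $\L f(v)$ depends only on the values of $f$ on a set $N(v)\ni v$.
Let $W_v$ be the complex span of $\{t(w)-t(v)\mid w\in N(v)\}$, and let $C_x\coloneqq\bigcup_{v:\,x\in N(v)}W_v$.
\end{itemize}

In both cases define
\[
\Xi\coloneqq\big\{\xi\in\CC^d \bigm| \text{the set }\{t(x)\mid \xi\notin C_x\}\text{ is contained in an affine hyperplane}\big\}.
\]
The set $\Xi$ contains $0$ and does not depend on $h$, $q$ or $\Theta$.
The following theorem is proved in Appendix~\ref{app:rational}.

\begin{theorem}\label{thm:rational}
Let $\L$ be of type (D) or (F), and suppose that the rule of some $h$ is efficient.
\begin{enumerate}
\item Let $\omega\in\R^d\setminus\{0\}$ satisfy $\ang{\omega,\xi}=0$ for all $\xi\in\Xi$.
Then $s\mapsto\mu(\theta+s\omega)$ is a rational function for every $\theta\in\Theta$, and $\ang{\omega,t}$ is unbounded.
\item If $\Xi=\{0\}$, then the functions $a$ and $b$ in \eqref{eq:normal} are polynomials, and $\mu$ is a rational map.
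\end{enumerate}
\end{theorem}

Thus, when $\Xi=\{0\}$, an efficient rule can exist only if the logarithmic derivatives of $Z$ are already elementary.

\begin{remark}[Comparison with \citet{NYb}]
To exclude efficiency by their Theorem~3, one would have to examine the Poisson equation of every $h$.
Theorem~\ref{thm:rational} needs only linear algebra on $t$ and a property of $\mu$.
The rational case does occur, for example in the normal family.
\end{remark}

\subsection{Efficient rules for natural exponential families}\label{sec:nef}

Let $\X\subset\R^d$ be open, $t(x)=x$ and $\L=\nabla_x$.
Let $q$ be $C^1$ on $\X$ and zero outside $\X$.
Here $y_\theta=\theta+\nabla\log q$, so choosing $h$ amounts to choosing the function
\[
g(x,\theta)\coloneqq-h(x,\theta+\nabla\log q(x)),
\]
which is convex in $\theta$.
Appendix~\ref{app:reg} defines \emph{regular} functions of $(x,\theta)$ and \emph{admissible} $h$.
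These conditions justify differentiation under expectations and integration by parts.

A \emph{potential} is a smooth function $\Phi$ on $\mu(\Theta)$ with positive definite Hessian.
For $\eta,\theta\in\Theta$, put
\begin{align*}
D_\Phi(\eta,\theta)&\coloneqq\Phi(\mu(\eta))-\Phi(\mu(\theta))-\ang{\nabla\Phi(\mu(\theta)),\mu(\eta)-\mu(\theta)},\\
K_\Phi(\eta,\theta)&\coloneqq\int_0^1(\nabla_2^2D_\Phi)(\eta,\eta+r(\theta-\eta))\d r,
\end{align*}
where $\nabla_2$ acts on the second argument.
If $\Phi$ is the Legendre transform of $\log Z$, then $D_\Phi$ is the Kullback--Leibler divergence and $K_\Phi$ is the averaged Fisher information
\[
\bar I(\eta,\theta)\coloneqq\int_0^1I(\eta+r(\theta-\eta))\d r .
\]

\begin{definition}
A matrix function $K(\eta,\theta)$ is \emph{positively estimable} if there is a regular function $\tau_\theta(x)$, with symmetric positive semidefinite values, such that $\E_\eta[\tau_\theta(X)]=K(\eta,\theta)$ for all $\eta,\theta\in\Theta$.
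\end{definition}

There is only one candidate for $\tau_\theta$, since $q\tau_\theta$ must have Laplace transform $\eta\mapsto Z(\eta)K(\eta,\theta)$.
The next three theorems are proved in Appendix~\ref{app:nef}.

\begin{theorem}\label{thm:criterion}
In the setting of this subsection, the following hold.
\begin{enumerate}
\item The rule of an admissible $h$ is efficient if and only if, for some potential $\Phi$,
\begin{equation}\label{eq:inversion}
\E_\eta[\nabla_\theta^2g(X,\theta)]=K_\Phi(\eta,\theta)\qquad\text{for all }\eta,\theta\in\Theta .
\end{equation}
\item Given $\Phi$, an admissible $h$ satisfying \eqref{eq:inversion} exists if and only if $K_\Phi$ is positively estimable.
For a.e.\ $x$, the function $g(x,\cdot)$ is then unique up to an affine function.
\item For $d\geq2$, an admissible $h$ with a hereditarily efficient rule exists if and only if $\bar I$ is positively estimable.
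\end{enumerate}
\end{theorem}

The next theorem verifies the criterion for a large class of families.
After a translation of the parameter, we may assume that $0\in\Theta$ and $q=p_0$.

\begin{theorem}\label{thm:levy}
Let $q$ be the density of $B_1Y_1+\dots+B_kY_k$, where the $B_i$ are injective linear maps and the $Y_i$ are independent.
Suppose that each $Y_i$ has a density that is positive on an open convex set and zero elsewhere, and that each $Y_i$ is either real-valued or infinitely divisible.
Then there is an admissible $h$ with
\[
S(x,\theta)=\log q(x)-\log p_\theta(x).
\]
In particular, suppose that $\X$ is convex and $q$ is infinitely divisible, with Gaussian covariance $\Sigma$ and L\'evy measure $\nu$.
Then one can take
\begin{equation}\label{eq:levy}
g(x,\theta)=\frac12\ang{\theta,\Sigma\theta}+\int_0^1\!\!\int\frac{e^{r\ang{\theta,z}}-1-r\ang{\theta,z}}{r^2}\,\frac{q(x-(1-r)z)}{q(x)}\,\nu(\mathrm dz)\d r .
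\end{equation}
\end{theorem}

The minimum score estimator of this rule is the MLE, for every sample size and in every submodel.
This is an existence result and not a computational shortcut, since $\Sigma$ and $\nu$ encode $\nabla^2\log Z$.

The criterion also yields an obstruction.
Let $\Omega\coloneqq\CC^d$ if $\X$ is bounded, and $\Omega\coloneqq\Theta+\mathrm i\R^d$ otherwise.
Then $Z$ is holomorphic on $\Omega$.

\begin{theorem}\label{thm:zeros}
Let $d\ge2$, and suppose that the rule of some admissible $h$ is hereditarily efficient.
Then the zero set of $Z$ in $\Omega$ is the intersection of $\Omega$ with a union of complex affine hyperplanes.
\end{theorem}

\section{Examples}\label{sec:examples}

We now apply these results.
The proofs are in Appendix~\ref{app:examples}.

\subsection{Gradient operator and score matching}

Let $\L$ be the gradient in setting (D), so that $h$ is jointly smooth in $(x,y)$.

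\begin{corollary}\label{cor:gradient}
In each of the following cases, no $h$ gives an efficient rule on any $\Theta$:
\begin{enumerate}
\item $\X$ is compact;
\item $\X$ is connected and real analytic, $t$ is real analytic and bounded, and $d>\dim\X$;
\item $\X=\R^p$, $q=1$, and $t$ consists of all nonconstant monomials of degree at most $k$, where $k\geq4$ is even.
\end{enumerate}
\end{corollary}

This covers the von Mises--Fisher and Fisher--Bingham families, and the normal family truncated to a bounded domain.
On an interval we have a complete answer.

\begin{theorem}\label{thm:line}
Let $\X$ be an open interval, let $t$ be real analytic, and let $d\geq2$.
Some $h$ gives an efficient rule if and only if there is a diffeomorphism $z\colon\X\to\R$ such that $z(X)$ is normal under every $p_\theta$.
In that case $d=2$.
\end{theorem}

\begin{remark}[Comparison with \citet{NYa}]
Their Example~3 is a non-normal one-parameter family on which score matching is efficient.
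By Theorem~\ref{thm:levy}, every natural exponential family on an interval has an efficient rule.
Theorem~\ref{thm:line} shows that this flexibility ends with the second parameter.
\end{remark}

\subsection{Flip operator and Boltzmann machines}

Let $\X=\{\pm1\}^p$ and $q=1$.
Given a graph on $\{1,\dots,p\}$, let $t(x)$ consist of all $x_j$ and of $x_jx_k$ for all edges $jk$.
Write $x^{(j)}$ for $x$ with its $j$th sign reversed.
Let $\L$ be of type (F) with $N(x)=\{x,x^{(1)},\dots,x^{(p)}\}$.
This includes the flip operator $\L f(x)=(f(x^{(j)}))_{j}$ and the marginalization operator.

\begin{theorem}\label{thm:boltzmann}
In each of the following cases, no $h$ gives an efficient rule on any $\Theta$:
\begin{enumerate}
\item the graph is complete and $p\geq4$;
\item some vertex has five neighbors, or four pairwise nonadjacent neighbors.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with \citet{NYb}]
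Their Proposition~5 shows that pseudolikelihood is efficient on the complete graph when $p\le3$.
Hence, for the flip operator, the Boltzmann machine admits an efficient $h$ if and only if $p\le3$.
We do not assume that $h$ is a sum of functions of single coordinates of $y$, as it is for pseudolikelihood and ratio matching.
\end{remark}

\subsection{Exponential tilts of a convex body}

\begin{corollary}\label{cor:convex}
In the setting of Section~\ref{sec:nef}, let $d\ge2$ and let $q$ be uniform on a bounded open convex set $\X$.
Some admissible $h$ gives a hereditarily efficient rule if and only if $\X$ is a parallelotope.
\end{corollary}

\section{Conclusion}
For exponential families on open parameter sets, we have replaced an efficiency test for a given $h$ by conditions on the model.
They settle the existence of an efficient rule on intervals and compact manifolds, for Boltzmann machines, and for infinitely divisible natural families on convex domains.
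They do not settle every case.
We have not classified the multivariate families with a rational mean map, nor the Ising models on sparse graphs such as paths.
Theorem~\ref{thm:zeros} excludes only hereditary efficiency, and does not rule out other potentials $\Phi$.

\appendix

\section{Regularity conditions}\label{app:reg}

In setting (D) the reference measure has a smooth positive density, and in setting (F) it is the counting measure.
In both, $S$ and $U_\theta$ are continuous in $x$, so \eqref{eq:normal} holds for every $x$ when $S$ is efficient.

In Section~\ref{sec:nef}, a measurable function $f(x,\theta)$ is \emph{regular} if it is smooth in $\theta$ and
\[
\E_\eta\Big[\sup_{\theta\in J}|\partial_\theta^\alpha f(X,\theta)|\Big]<\infty
\]
for all $\eta\in\Theta$, all compact $J\subset\Theta$ and all multi-indices $\alpha$.
We call $h$ \emph{admissible} if $g$ is regular and there is a function $S(x,\theta)$, smooth in $\theta$ and integrable under every $p_\eta$, such that
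\begin{equation}\label{eq:adjoint}
\E_\eta[S(X,\theta)]=R(\eta,\theta)\coloneqq\E_\eta\big[\ang{\nabla_\theta g(X,\theta),\theta-\eta}-g(X,\theta)\big]\qquad\text{for all }\eta,\theta\in\Theta .
\end{equation}
Equation \eqref{eq:adjoint} is what \eqref{eq:S} gives when the adjoint relation is applied to $p_\eta$.
By uniqueness of Laplace transforms, it determines $S$ and is equivalent to the identity
\[
p_\theta S=\operatorname{div}_x(p_\theta\nabla_\theta g)-p_\theta g
\]
between distributions on $\R^d$.
This is \eqref{eq:S} with a weak divergence and no boundary term.

\section{Auxiliary results and proofs in Section~\ref{sec:main}}

\subsection{Auxiliary lemmas and proof of Theorem~\ref{thm:rational}}\label{app:rational}

For a smooth function $f\colon\Theta\to\CC$, define
\[
\sigma(f)\coloneqq\{\xi\in\CC^d\mid Q(\xi)=0\text{ for every complex polynomial $Q$ with }Q(\nabla)f=0\}.
\]
This variety is a standard tool for systems with constant coefficients \citep{Ehrenpreis1970}.
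Its use below is in the spirit of the successive differencing behind the Darmois--Skitovich theorem \citep{Kagan1973}.

\begin{lemma}\label{lem:spectrum}
Let $\xi\in\CC^d$ and $\omega\in\R^d$.
\begin{enumerate}
\item The functions $f$ with $\xi\notin\sigma(f)$ form a vector space that is closed under differentiation. It contains the constants if $\xi\ne0$.
\item If $Q(\xi)\neq0$ and $\xi\notin\sigma(Q(\nabla)f)$, then $\xi\notin\sigma(f)$.
\item $\sigma(e^{\ang{\theta,\omega}}f)=\omega+\sigma(f)$.
\item $\ang{\omega,\cdot}$ vanishes on $\sigma(f)$ if and only if $\ang{\omega,\nabla}^kf=0$ for some $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\xi\notin\sigma(f)$ exactly when $P(\nabla)f=0$ for some $P$ with $P(\xi)\neq0$.
Multiplying such polynomials gives (1) and (2).
Part (3) follows from $P(\nabla)[e^{\ang{\theta,\omega}}f]=e^{\ang{\theta,\omega}}P(\nabla+\omega)f$.
Part (4) is Hilbert's Nullstellensatz for the ideal $\{P\mid P(\nabla)f=0\}$.
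\end{proof}

Let $S$ be efficient, and write $S_x\coloneqq S(x,\cdot)$.
With $a$ and $b$ from \eqref{eq:normal}, put $\sigma_\ast\coloneqq\{0\}\cup\sigma(b)\cup\bigcup_j\sigma(a_j)$.
Then $\sigma(S_x)\subset\sigma_\ast$ for every $x$.

\begin{lemma}\label{lem:span}
If $\xi\neq0$ and the points $t(x)$ with $\xi\notin\sigma(S_x)$ affinely span $\R^d$, then $\xi\notin\sigma_\ast$.
Moreover, $\sigma_\ast\subset\Xi$.
\end{lemma}

\begin{proof}
Choose $x_0,\dots,x_d$ with $\xi\notin\sigma(S_{x_i})$ and the $t(x_i)$ affinely independent.
By \eqref{eq:normal}, $b$ and the $a_j$ are linear combinations of the $S_{x_i}$ and constants.
Lemma~\ref{lem:spectrum}(1) gives the first claim.
The second follows from the first once we show that $\sigma(S_x)\subset C_x$.

In case (D), $y_\theta(x)$ is a polynomial in the quantities $\ang{\theta,\partial^\alpha t(x)}$, $1\le|\alpha|\le r$, with coefficients smooth in $x$.
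By the chain rule, $S_x$ is a finite sum of polynomials in $\theta$ multiplied by derivatives of $h$ at $(x,y_\theta(x))$.
If a real vector $\omega$ is orthogonal to $C_x$, then $y_\theta(x)$ is constant in the direction $\omega$, so a power of $\ang{\omega,\nabla}$ annihilates $S_x$.
Since $C_x$ is spanned by real vectors, $\sigma(S_x)\subset C_x$.

In case (F), $y_\theta(v)$ is constant in the directions orthogonal to $W_v$.
So $\sigma(f)\subset W_v$ for every smooth function $f$ of $y_\theta(v)$.
By \eqref{eq:S}, $S_x$ is a sum of such functions over the points $v$ with $x\in N(v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rational}]
We prove the theorem with $\sigma_\ast$ in place of $\Xi$, which suffices by Lemma~\ref{lem:span}.
Let $\omega\ne0$ be orthogonal to $\sigma_\ast$.
By Lemma~\ref{lem:spectrum}(4), a power of $\ang{\omega,\nabla}$ annihilates $a$ and $b$, and hence $a'$ and $\nabla b$.
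These are therefore polynomial on each line with direction $\omega$, and $\mu=(a')^{-\top}\nabla b$ is rational there.

Suppose that $\ang{\omega,t}$ is bounded.
Then $s\mapsto\E_{\theta+s\omega}[\ang{\omega,t}]$ is defined, analytic, bounded and strictly increasing on all of $\R$.
It is rational on an interval, and hence on $\R$.
But a bounded rational function has the same limit at $+\infty$ and $-\infty$.
This contradiction proves (1).

If $\sigma_\ast=\{0\}$, powers of all the coordinate derivatives annihilate $a$ and $b$, which proves (2).
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:criterion}--\ref{thm:zeros}}\label{app:nef}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
For regular $g$, put $H(\eta,\theta)\coloneqq\E_\eta[\nabla_\theta^2g(X,\theta)]$.
The function $R$ in \eqref{eq:adjoint} satisfies
\begin{equation}\label{eq:gradR}
\nabla_2R(\eta,\theta)=H(\eta,\theta)(\theta-\eta).
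\end{equation}
For a potential $\Phi$, put $a\coloneqq\nabla\Phi\circ\mu$ and $b\coloneqq\ang{a,\mu}-\Phi\circ\mu$.
Then $a'$ is nonsingular, $\nabla b=(a')^\top\mu$, and
\begin{equation}\label{eq:D}
D_\Phi(\eta,\theta)=\Phi(\mu(\eta))+b(\theta)-\ang{a(\theta),\mu(\eta)},\qquad
\nabla_2D_\Phi(\eta,\theta)=K_\Phi(\eta,\theta)(\theta-\eta).
\end{equation}
The second identity holds because $\nabla_2D_\Phi(\eta,\eta)=0$.
Fix $\theta_0\in\Theta$ and put
\[
S_\Phi(x,\theta)\coloneqq b(\theta)-b(\theta_0)-\ang{a(\theta)-a(\theta_0),x}.
\]
If $H=K_\Phi$, then \eqref{eq:gradR} and \eqref{eq:D} give
\begin{equation}\label{eq:RS}
R(\eta,\theta)-R(\eta,\theta_0)=\E_\eta[S_\Phi(X,\theta)].
\end{equation}

(1): Suppose that \eqref{eq:inversion} holds.
By \eqref{eq:adjoint}, \eqref{eq:RS} and completeness of the family, $S(x,\theta)=S(x,\theta_0)+S_\Phi(x,\theta)$.
So $S$ is efficient by Lemma~\ref{lem:normal}.

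Conversely, let $S$ be efficient, with $a$ and $b$ as in \eqref{eq:normal}.
The map $\mu$ is a diffeomorphism onto its image, so we can define $\Phi$ by $\Phi\circ\mu=\ang{a,\mu}-b$.
The relation $\nabla b=(a')^\top\mu$ gives $\nabla\Phi\circ\mu=a$.
Thus $\nabla^2\Phi$ is nonsingular, and $R-D_\Phi$ depends only on $\eta$.
Differentiate \eqref{eq:gradR} in $\theta$.
Since the third derivatives of $g$ are symmetric,
\[
H+\ang{\theta-\eta,\nabla_2}H=\nabla_2^2D_\Phi .
\]
Along a segment this reads
\[
\frac{\mathrm d}{\mathrm dr}\big[rH(\eta,\eta+rv)\big]=(\nabla_2^2D_\Phi)(\eta,\eta+rv).
\]
Integrating over $[0,1]$ with $v=\theta-\eta$ gives \eqref{eq:inversion}.
Finally, $I(\theta)\nabla^2\Phi(\mu(\theta))I(\theta)=H(\theta,\theta)$ is positive semidefinite.
So $\nabla^2\Phi$ is positive definite.

(2): If $h$ exists, take $\tau_\theta=\nabla_\theta^2g(\,\cdot\,,\theta)$.
Uniqueness follows from completeness and continuity in $\theta$.

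Conversely, let $\tau$ be given.
The array $\partial_{\theta_k}(K_\Phi)_{ij}$ is an integral of third derivatives of $D_\Phi(\eta,\cdot)$, so it is symmetric in $i,j,k$.
By regularity and completeness, the same is true of $\partial_{\theta_k}\tau_\theta(x)_{ij}$, for all $\theta$ and all $x$ outside one null set.
Set $\tau=0$ on that set.
As $\Theta$ is convex, $\tau_\theta(x)$ is the Hessian in $\theta$ of
\begin{equation}\label{eq:g}
g(x,\theta)\coloneqq\int_0^1(1-r)\ang{\theta-\theta_0,\tau_{\theta_0+r(\theta-\theta_0)}(x)(\theta-\theta_0)}\d r .
\end{equation}
This function is regular and convex in $\theta$, and it has $H=K_\Phi$ and $R(\eta,\theta_0)=0$.
By \eqref{eq:RS}, the corresponding $h$ is admissible with $S=S_\Phi$.

(3): By Lemma~\ref{lem:normal}, hereditary efficiency means that $a(\theta)-\lambda\theta$ is constant for some $\lambda\ne0$.
Then $K_\Phi=\lambda\bar I$, and $\lambda>0$ because $\Phi$ is a potential.
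Now apply (1) and (2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:levy}]
It suffices to show that $\bar I$ is positively estimable.
Indeed, \eqref{eq:g} with $\theta_0=0$ then gives $S=\log Z(\theta)-\ang{\theta,x}$.
Positive estimability makes sense for any density, and no smoothness of the densities is used below.

\emph{Infinitely divisible laws.}
Let $q$ be infinitely divisible and positive exactly on an open convex set $\X$.
The L\'evy--Khintchine formula \citep[Theorem~25.17]{Sato1999} gives
\[
I(\theta)=\Sigma+\int zz^\top e^{\ang{\theta,z}}\nu(\mathrm dz).
\]
Let $z\neq0$ lie in the support of $\nu$.
The compound Poisson law given by the restriction of $\nu$ to a small neighborhood of $z$ is a convolution factor of $q$.
Its support is an additive semigroup containing $z$, so $\overline\X+z\subset\overline\X$.
By convexity, $\X+(1-r)z\subset\X$ for $0\le r\le1$, and therefore
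\[
\E_\eta\left[\frac{q(X-(1-r)z)}{q(X)}\right]=e^{(1-r)\ang{\eta,z}} .
\]
It follows that the positive semidefinite matrix
\[
\tau_\theta(x)\coloneqq\Sigma+\int_0^1\!\!\int zz^\top e^{r\ang{\theta,z}}\,\frac{q(x-(1-r)z)}{q(x)}\,\nu(\mathrm dz)\d r
\]
satisfies $\E_\eta[\tau_\theta(X)]=\bar I(\eta,\theta)$.

Given a compact $J\subset\Theta$, choose finitely many $\theta_j\in\Theta$ whose convex hull contains a neighborhood of $J$.
For each $m$ there is a constant $M$ with $|w|^me^{\ang{\theta,w}}\le M\sum_je^{\ang{\theta_j,w}}$ for all $\theta\in J$ and $w\in\R^d$.
Taking $w=rz$ bounds each $\theta$-derivative of $\tau_\theta$ on $J$ by a multiple of the integrable function $\sum_j\operatorname{tr}\tau_{\theta_j}$.
Thus $\tau$ is regular after a change on a null set.
Inserting it in \eqref{eq:g} gives \eqref{eq:levy}.

\emph{Laws on an interval.}
Take the Stein kernel
\[
\tau_\theta(x)\coloneqq\frac1{p_\theta(x)}\int_x^\infty(w-\mu(\theta))p_\theta(w)\d w
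=\frac1{p_\theta(x)}\int_{-\infty}^x(\mu(\theta)-w)p_\theta(w)\d w\ \geq0 .
\]
For $x\geq0$ and $\theta\in J$, the first expression gives
\[
|\partial_\theta^m\tau_\theta(x)|\,e^{\eta x}q(x)\le M\int_x^\infty(1+w)^{m+1}e^{\beta w}q(w)\d w,\qquad \beta\coloneqq\max(J\cup\{\eta\}).
\]
The right-hand side is integrable over $x\ge0$.
The second expression gives the analogous bound for $x<0$, so $\tau$ is regular.
For $\eta\ne\theta$, Fubini's theorem gives
\[
\E_\eta[\tau_\theta(X)]=\frac{Z(\theta)}{Z(\eta)}\,\frac{\E_\theta[(X-\mu(\theta))e^{(\eta-\theta)X}]}{\eta-\theta}=\frac{\mu(\eta)-\mu(\theta)}{\eta-\theta}=\bar I(\eta,\theta).
\]
The case $\eta=\theta$ follows by continuity.

\emph{Sums.}
Let $X=\sum_iB_iY_i$, and tilt the joint law of the $Y_i$ by $e^{\ang{\eta,X}}$.
The $Y_i$ remain independent, and $Y_i$ is tilted by $B_i^\top\eta$, which ranges over the open convex set $B_i^\top\Theta$.
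With $\bar I_i$ denoting the averaged Fisher information of $Y_i$,
\[
\bar I(\eta,\theta)=\sum_iB_i\,\bar I_i(B_i^\top\eta,B_i^\top\theta)\,B_i^\top .
\]
The conditional law of the $Y_i$ given $X$ does not depend on $\eta$.
Let $\tau^{(i)}$ be the estimators constructed above, and put
\[
\tau_\theta(x)\coloneqq\E\Big[\sum_iB_i\,\tau^{(i)}_{B_i^\top\theta}(Y_i)\,B_i^\top\Bigm|X=x\Big].
\]
This is a positive semidefinite unbiased estimator of $\bar I$.
Conditioning preserves the integrable bounds on the derivatives, so it is regular.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zeros}]
Let $\tau$ be the estimator of $\bar I$ from Theorem~\ref{thm:criterion}(3).
For $\theta\in\Theta$, the function
\[
F_\theta(\eta)\coloneqq\frac1{Z(\eta)}\int e^{\ang{\eta,x}}\tau_\theta(x)q(x)\d x
\]
is meromorphic on $\Omega$.
For real $\eta\in\Theta$ it equals $\int_0^1I(\theta+r(\eta-\theta))\d r$.
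Hence
\[
F_\theta+\ang{\eta-\theta,\nabla}F_\theta=\nabla^2\log Z
\]
on $\Theta$, and so on $\Omega$, since both sides are meromorphic.
Thus, on a complex line through $\theta$, the function $s\mapsto(\nabla^2\log Z)(\theta+sv)$ is the derivative of the meromorphic function $sF_\theta(\theta+sv)$.
In particular its residues vanish.

Let $\eta_0$ be a regular point of the zero set of $Z$, with tangent space $T$.
Since $\Theta$ is not contained in a complex hyperplane, we can choose $\theta\in\Theta$ with $v\coloneqq\eta_0-\theta\notin T$.
Use coordinates $\eta=\theta+sv+w$ with $w\in T$.
Near $\eta_0$, $Z$ is a nonvanishing holomorphic function times $(s-\varphi(w))^k$, where $k\ge1$, $\varphi(0)=1$ and $\nabla\varphi(0)=0$.
At $w=0$,
\[
\nabla_w^2\log Z=-\frac{k\,\nabla^2\varphi(0)}{s-1}+\text{a holomorphic function of }s .
\]
The residue vanishes, so $\nabla^2\varphi(0)=0$.
Thus the tangent space has zero derivative at every regular point of the zero set.
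The regular part is therefore locally a hyperplane, and each irreducible component is the intersection of the convex set $\Omega$ with a hyperplane.
\end{proof}

\section{Proofs in Section~\ref{sec:examples}}\label{app:examples}

\subsection{Gradient operator and score matching}

\begin{proof}[Proof of Corollary~\ref{cor:gradient}]
Here $C_x$ is the complex range of the Jacobian $t'(x)$.

(1): Let $\xi\neq0$.
The real vectors $\omega$ with $\ang{\omega,\xi}\neq0$ are dense.
For each of them, let $x_\omega$ maximize $\ang{\omega,t}$.
Then $\omega$ is orthogonal to $C_{x_\omega}$, so $\xi\notin C_{x_\omega}$.
Suppose that all the $t(x_\omega)$ lie in a hyperplane $\ang{\omega_0,\cdot}=\alpha$.
Letting $\omega\to\pm\omega_0$ shows that the maximum and the minimum of $\ang{\omega_0,t}$ both equal $\alpha$, which is excluded.
Hence $\Xi=\{0\}$.
Since $t$ is bounded, Theorem~\ref{thm:rational}(1) excludes efficiency.

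(2): Let $t'(x)$ have maximal rank, and choose a real $\omega\neq0$ orthogonal to $C_x$.
If $\ang{\omega,\xi}\neq0$, appending the column $\xi$ to $t'(x)$ raises its rank.
By maximality, $\xi\notin C_{x'}$ for all $x'$ near $x$.
By analyticity, $t$ maps no nonempty open set into a hyperplane, so $\xi\notin\Xi$.
Thus $\omega$ is orthogonal to $\Xi$, and Theorem~\ref{thm:rational}(1) applies.

(3): If $\xi\in\Xi$, then $\xi=t'(x)w(x)$ for all $x$ in a dense open set.
The coordinates $x_j$ of $t$ show that $w$ is constant.
The coordinates $x_j^2$ then show that $w=0$.
So $\Xi=\{0\}$.
Let $\omega$ be the part of degree $k$ of some $\theta\in\Theta$.
It is a negative definite form because $\Theta$ is open.
The substitution $x=s^{-1/k}u$ gives $\E_{\theta+s\omega}[X_1^2]\sim Ms^{-2/k}$ as $s\to\infty$, with $M>0$.
This analytic function of $s\geq0$ is not rational, so Theorem~\ref{thm:rational}(1) excludes efficiency.
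\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
Primes denote derivatives in $x$.
Let $V\coloneqq\operatorname{span}\{1,t_1,\dots,t_d\}$ and $w_\theta\coloneqq-h_{yy}(\,\cdot\,,y_\theta)\geq0$, where $y_\theta=\ang{\theta,t'}+q'/q$.
The Stein operator is $\A_\theta f=(w_\theta p_\theta f')'/p_\theta$, and differentiating \eqref{eq:S} gives
\begin{equation}\label{eq:line}
U_\theta=\A_\theta t=w_\theta t''+(w_\theta'+w_\theta y_\theta)t' .
\end{equation}

Suppose that $S$ is efficient.
A nonzero $\xi\in\Xi$ would be parallel to $t'(x)$ on a dense set, and $t(\X)$ would lie in a line.
So $\Xi=\{0\}$.
By Theorem~\ref{thm:rational}(2), $U_\theta$ is a polynomial in $\theta$ with coefficients in $V^d$.

\emph{Step 1: $d=2$ and $w_\theta$ is free of $\theta$.}
By analyticity, $t'$ and $t''$ are linearly independent on a dense open set.
There \eqref{eq:line} shows that $w_\theta(x)$ is a polynomial in $\theta$, of bounded degree and with smooth coefficients.
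It is not identically zero, since $U_\theta\ne0$.
Let $k$ be its maximal degree.
As $w_\theta(x)$ depends on $\theta$ only through $\ang{\theta,t'(x)}$, its part of degree $k$ is $\gamma(x)\ang{\theta,t'(x)}^k$, with $\gamma\neq0$ on some interval.
The part of degree $k+1$ of \eqref{eq:line} is $\gamma\ang{\theta,t'}^{k+1}t'$.
So on that interval, $\gamma$ times any product of $k+2$ elements of $V'\coloneqq\{f'\mid f\in V\}$ belongs to $V$.

The space $V'$ has dimension $d$, and so it has a basis with $d$ distinct orders of vanishing at a given point.
Sums of $k+2$ of these orders take at least $(k+2)(d-1)+1$ values.
Therefore
\[
(k+2)(d-1)+1\le\dim V=d+1,
\]
which forces $k=0$ and $d=2$.
By continuity, $w_\theta=\gamma$ is free of $\theta$ on all of $\X$.
The part of \eqref{eq:line} that is linear in $\theta$ shows that the three linearly independent functions $\gamma t_i't_j'$ lie in $V$, and hence span it.
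Since $1\in V$, we get $\gamma>0$ everywhere.

\emph{Step 2: $V$ consists of quadratics.}
Define $z$ by $z'=\gamma^{-1/2}$, and let dots denote derivatives in $z$.
Put $\phi_i\coloneqq\dot t_i$.
By Step~1, $\phi_i\phi_j\in V$.
Hence $A\coloneqq\phi_1\dot\phi_1$, $B\coloneqq\phi_1\dot\phi_2+\phi_2\dot\phi_1$ and $C\coloneqq\phi_2\dot\phi_2$ are linear forms in $(\phi_1,\phi_2)$.
They satisfy
\[
\phi_1\phi_2B=\phi_1^2C+\phi_2^2A .
\]
The ratio $\phi_2/\phi_1$ is not constant, so this is an identity of cubic forms.
Thus $\phi_1$ divides $A$ and $\phi_2$ divides $C$.
This means that $\dot\phi_1$ and $\dot\phi_2$ are constant, so $V=\operatorname{span}\{1,z,z^2\}$.

\emph{Step 3: normality.}
Let $\pi$ be the density of $z(X)$ under $p_\theta$.
Then $\A_\theta f=\ddot f+\dot f\dot\pi/\pi$.
Both $\A_\theta z=\dot\pi/\pi$ and $\A_\theta z^2=2+2z\dot\pi/\pi$ lie in $V$, so $\log\pi$ is a polynomial of degree at most two.
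Both have mean zero, so each of $\pi$ and $z\pi$ has equal limits at the two ends of $z(\X)$.
The limit of $\pi$ is positive at a finite end and zero at an infinite end.
If one end were finite, both would be finite and they would coincide.
Hence $z(\X)=\R$ and $\pi$ is normal.

Conversely, given $z$, take $h(x,y)=-(y-z''/z')^2/(2z'^2)$.
Then \eqref{eq:S} is the Hyv\"arinen score of $z(X)$.
On the normal family it has the form \eqref{eq:normal}, so it is efficient.
\end{proof}

\subsection{Flip operator and Boltzmann machines}

We use two facts about a nonzero function of degree at most $k$ on $\{\pm1\}^m$.
First, it is nonzero at $2^{m-k}$ or more points \citep[Chapter~3]{ODonnell2014}.
Second, it does not vanish identically on a Hamming ball of radius $k$.
For the latter, write it in $0/1$ coordinates that vanish at the center, and evaluate it at the indicator of a minimal monomial.

\begin{proof}[Proof of Theorem~\ref{thm:boltzmann}]
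Suppose that $S$ is efficient.
Index the coordinates of $\xi\in\CC^d$ by vertices and edges.
Computing the vectors $t(v^{(j)})-t(v)$ gives
\begin{equation}\label{eq:W}
W_v=\{\xi\mid \xi_{jk}=\xi_jv_k+\xi_kv_j\text{ for every edge }jk\}.
\end{equation}

(1): Let $\Xi_1$ be the union of the complex lines $\CC(t(x')-t(x))$ over $x,x'\in\X$.

\emph{Step 1: $\Xi\subset\Xi_1$.}
Let $\xi\in\Xi$.
Suppose that, for some $v$, $\xi$ lies in no $W_{v'}$ with $v'\neq v$.
Then $\xi\notin C_x$ for all $x$ at distance at least two from $v$.
These points form the ball of radius $p-2\geq2$ about $-v$, on which no nonzero quadratic function vanishes identically.
This contradicts $\xi\in\Xi$.

So $\xi\in W_v\cap W_{v'}$ for some $v\neq v'$.
With $\delta\coloneqq v-v'$, \eqref{eq:W} gives $\xi_j\delta_k+\xi_k\delta_j=0$ for all $j\neq k$.
Hence $\xi_j=0$ outside the support of $\delta$, and $\xi_j/\delta_j=-\xi_k/\delta_k$ for distinct $j,k$ in the support.
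If the support has three or more elements, then $\xi=0$.
Otherwise $W_v\cap W_{v'}$ has dimension at most one.
It contains $t(v^{(j)})-t(v)$ if the support is $\{j\}$, and $t(v^{(j)})-t(v^{(k)})$ if the support is $\{j,k\}$.
In all cases $\xi\in\Xi_1$.

\emph{Step 2: a uniqueness property.}
Let $\xi=\alpha(t(x')-t(x))\neq0$ and $z\in\X\setminus\{x,x'\}$.
Put
\[
\rho\coloneqq t(z)+\xi,\qquad B\coloneqq\{w\in\X\mid \rho-t(w)\in\Xi_1\}.
\]
Then $z\in B$.
We claim that the vectors $\rho-t(w)$, $w\in B$, are linearly independent.

Let $P_w\coloneqq\hat w\hat w^\top$, where $\hat w\coloneqq(1,w)\in\R^{p+1}$.
The matrix $P_w$ is an affine function of $t(w)$.
So if $\rho=t(w)+\beta(t(v')-t(v))$, then
\begin{equation}\label{eq:rank}
P_z+\alpha P_{x'}-\alpha P_x=P_w+\beta P_{v'}-\beta P_v .
\end{equation}
Three distinct vertices of the cube are not collinear.
Hence the left side has rank three, and its range is spanned by $\hat z,\hat x,\hat x'$.
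It follows that $w,v,v'$ are distinct and lie in the affine plane through $z,x,x'$.
Some pair of coordinates is injective on this plane, and every function of two signs is a quadratic polynomial.
So the matrices $P_u$ of the vertices $u$ in this plane are linearly independent.

Comparing coefficients in \eqref{eq:rank} shows that $w=z$, or that $\alpha=1$ and $w=x'$, or that $\alpha=-1$ and $w=x$.
If $\alpha\neq\pm1$, the only vector is $\xi\ne0$.
If $\alpha=1$, the vectors are $t(x')-t(x)$ and $t(z)-t(x)$, which are independent.
The case $\alpha=-1$ is symmetric.
This proves the claim.

\emph{Step 3: $\sigma_\ast=\{0\}$.}
Put $F_w(\theta)\coloneqq e^{\ang{\theta,t(w)}}S_w(\theta)$.
The identity $\E_\theta[U_\theta]=0$ is the vector equation
\begin{equation}\label{eq:unbiased}
\sum_{w\in\X}(\nabla-t(w))F_w=0 .
\end{equation}
By Step~1 and Lemmas~\ref{lem:spectrum}(3) and~\ref{lem:span}, we have $\sigma(F_w)\subset t(w)+\Xi_1$.
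So $\rho\notin\sigma(F_w)$ for $w\notin B$.

Let $M(\zeta)$ be the matrix with columns $\zeta-t(w)$, $w\in B$.
By \eqref{eq:unbiased}, every entry $f$ of $M(\nabla)(F_w)_{w\in B}$ satisfies $\rho\notin\sigma(f)$.
By Step~2, $M$ has a $|B|\times|B|$ submatrix whose determinant $Q$ does not vanish at $\rho$.
Applying the adjugate of this submatrix gives $\rho\notin\sigma(Q(\nabla)F_z)$.
By Lemma~\ref{lem:spectrum}(2), $\rho\notin\sigma(F_z)$, that is, $\xi\notin\sigma(S_z)$.

This holds for every $z\notin\{x,x'\}$.
The corresponding points $t(z)$ affinely span $\R^d$, because a nonzero quadratic function is nonzero at $2^{p-2}\geq4$ or more points.
By Lemma~\ref{lem:span}, $\xi\notin\sigma_\ast$.
Since $\sigma_\ast\subset\Xi_1$, we obtain $\sigma_\ast=\{0\}$.
Theorem~\ref{thm:rational} was proved with $\sigma_\ast$ in place of $\Xi$, so $t$ is unbounded, a contradiction.

(2): Let $j$ be the vertex.
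Let $J$ be a set of $m=5$ of its neighbors, or of $m=4$ pairwise nonadjacent ones.
Suppose that $\xi_j\neq0$.
If $\xi\in W_v$, then \eqref{eq:W} determines $v_J$ as a function $\kappa(v_j)$ of $v_j$.
So $\xi\in C_x$ implies that $x_J$ is within distance one of $\kappa(x_j)$ or equals $\kappa(-x_j)$.
When the coordinates outside $J$ are fixed, this leaves at most $m+2$ points.

Let $f$ be an affine function of $t$ that vanishes at all $x$ with $\xi\notin C_x$.
On each of these subcubes, $f$ is nonzero at no more than $m+2$ points.
There it has degree at most two if $m=5$, and at most one if $m=4$.
In both cases a nonzero restriction would be nonzero at $8>m+2$ or more points.
Hence $f=0$, and $\xi\notin\Xi$.
So the $j$th unit vector is orthogonal to $\Xi$, and Theorem~\ref{thm:rational}(1) makes $x_j$ unbounded, a contradiction.
\end{proof}

\subsection{Exponential tilts of a convex body}

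\begin{proof}[Proof of Corollary~\ref{cor:convex}]
A uniform point of a parallelotope is a linear image of independent real variables, so Theorem~\ref{thm:levy} gives sufficiency.
For necessity, by Theorem~\ref{thm:zeros} it is enough to show that $\X$ is a parallelotope whenever the zero set of $Z$ in $\CC^d$ is a union of hyperplanes.
We use induction on $d$, the case $d=1$ being trivial.

On a coordinate axis, $Z$ is entire of exponential type and $\log Z$ is not affine.
By Hadamard's factorization theorem, $Z$ has a zero.
So it vanishes on a hyperplane $\ang{u,\eta}=\alpha$.
This hyperplane has no real point, so $u$ is a complex multiple of a real vector.
After a linear change of coordinates the hyperplane is $\eta_1=\alpha$, with $\alpha\neq0$.

Write $\X=\{\beta_-(x')<x_1<\beta_+(x')\}$ over its projection $\X'$, with $\beta_-$ convex and $\beta_+$ concave.
Then
\[
\int_{\X'}e^{\ang{\eta',x'}}\big(e^{\alpha\beta_+(x')}-e^{\alpha\beta_-(x')}\big)\d x'=0\qquad\text{for all }\eta'\in\CC^{d-1}.
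\]
Hence $e^{\alpha(\beta_+-\beta_-)}=1$ on $\X'$, and by continuity $\beta_+-\beta_-$ is constant.
Both functions are therefore affine, and a shear maps $\X$ onto the product of an interval and $\X'$.
In the new coordinates the zero set of $Z$ is still a union of hyperplanes.
Restricting to $\eta_1=0$ shows that the same holds for the Laplace transform of $\X'$.
By the induction hypothesis, $\X'$ is a parallelotope, and so is $\X$.
\end{proof}

\end{document}
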